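# Gaussian Belief Propagation as a Sheaf Network: A Sharp Threshold for Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian belief propagation is a standard local solver for least-squares problems on graphs. With scalar variables, it converges whenever the objective is a strictly convex prior plus convex pairwise terms. For vector variables, the corresponding question has remained open. We settle it by treating the algorithm as a linear sheaf network and using its covariance recursion to separate each layer into an edge diffusion and a node factor. For variables of dimension $k\ge2$, the eigenvalues of the algorithm, taken over all models, are dense in the disc of radius $\sqrt k$ and never leave it. Convergence therefore fails already in dimension two, and no fixed damping or momentum rule restores it. Splitting each factor into $c$ equal parts does restore it. The split algorithm converges to the exact solution on every model if and only if $c\ge 2k/(k+1)$.

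## 1 Introduction

Gaussian belief propagation (BP) minimizes a quadratic objective by passing messages along the edges of a graph. It is used in sensor networks, state estimation and robotics, where a variable is typically a position or a pose (Ortiz et al., 2021). At a fixed point its estimates are exact (Weiss & Freeman, 2001), so the central question is whether it converges.

For scalar variables there is a clean answer. BP converges on every *pairwise normalizable* model, meaning one whose objective is a strictly convex prior plus convex pairwise terms (Malioutov et al., 2006; Moallemi & Van Roy, 2009). The proofs dominate the model by one with nonnegative weights, and this step has no lossless analogue for matrices.

For vector variables, Malioutov (2008) developed sufficient conditions based on walk sums. Du et al. (2017; 2018) proved that the precision messages always converge. They reduced convergence of the means to the condition that a certain matrix have spectral radius below one, and verified it in special cases such as a single loop. To our knowledge, it has remained unknown how large this radius can be, whether damping always helps, and how much the message update must be changed to guarantee convergence.

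We approach these questions through the sheaf viewpoint of Gebhart (2022). That paper analyzes graph convolutional networks by passing to cellular sheaves, computing a layerwise covariance recursion, and separating the resulting kernel into a diffusion part and an activation part. Pairwise normalizable vector models are exactly sheaf Laplacians plus priors, and BP on them is a linear sheaf network. Its covariance recursion supplies coordinates in which a layer separates into two symmetric factors, one on edges and one on nodes. This separation resembles the kernel decomposition in that paper.

The separation gives the exact worst-case spectral radius of BP and the exact amount of factor splitting needed for convergence. It also gives a convergence guarantee for factors of any arity. Finally, we show that unmodified BP converges on wide random sheaves.

### 1.1 Notation

We write $\preceq$ for the positive semidefinite order, $\|\cdot\|$ for the Euclidean or operator norm, and $\rho$ for the spectral radius. Matrices are real, while eigenvectors may be complex. Messages are indexed by *incidences* $(v,e)$, where $v$ is a node of the edge $e$. A family of matrices indexed by incidences is identified with the corresponding block diagonal matrix.

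## 2 Gaussian Models on Sheaves

### 2.1 Cellular Sheaves

A cellular sheaf on a finite graph $(V,E)$ attaches a *stalk* $\mathbb R^{k_v}$ to each node, a Euclidean space to each edge, and a restriction map $F_{v,e}$ from the former to the latter at each incidence (Hansen & Ghrist, 2019). Its Laplacian is the quadratic form

$$\sum_{e=uv}\|F_{v,e}x_v-F_{u,e}x_u\|^2 .$$

Every positive semidefinite form in $(x_u,x_v)$ can be written as one such summand. We also allow edges with more than two nodes.

**Definition 2.1.** A *sheaf model of arity $r$* has edges containing between $2$ and $r$ nodes. Each node has a prior $P_v\succ0$ and a vector $h_v$. Each edge has a matrix $\phi_e\succeq0$ acting on $x_e=(x_v)_{v\in e}$. The task is to minimize

$$\tfrac12x^\top Jx-h^\top x,\qquad x^\top Jx=\sum_vx_v^\top P_vx_v+\sum_ex_e^\top\phi_ex_e .$$

The model is *pairwise* if $r=2$, and has *dimension* at most $k$ if all $k_v\le k$.

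### 2.2 Belief Propagation as a Sheaf Network

The message from $e$ to $v$ consists of a precision $Q_{v,e}\succeq0$ and a potential $\eta_{v,e}$.

**Definition 2.2.** Let $c\ge1$ be real. One round of *$c$-split BP* forms

$$R_{v,e}=P_v+c\sum_{f\ni v}Q_{v,f}-Q_{v,e},\qquad g_{v,e}=h_v+c\sum_{f\ni v}\eta_{v,f}-\eta_{v,e},$$

and defines all new messages simultaneously by

$$\tfrac12x_v^\top Q'_{v,e}x_v-\eta_{v,e}'^{\top}x_v+\text{const}
=\min_{(x_u)_{u\in e\setminus v}}\Big[\tfrac1{2c}x_e^\top\phi_ex_e+\sum_{u\in e\setminus v}\big(\tfrac12x_u^\top R_{u,e}x_u-g_{u,e}^\top x_u\big)\Big].\tag{1}$$

The estimate at $v$ is $(P_v+c\sum_eQ_{v,e})^{-1}(h_v+c\sum_e\eta_{v,e})$. *Damping* with step $\alpha$ replaces $\eta'$ by $(1-\alpha)\eta+\alpha\eta'$. The algorithm *converges on a model* if its messages converge from every initialization with $Q\succeq0$.

Ordinary BP is the case $c=1$. For integer $c$, the algorithm is ordinary BP after each factor is replaced by $c$ copies of weight $1/c$. It is the fractional BP of Wiegerinck & Heskes (2002) and the reweighted min-sum algorithm of Ruozzi & Tatikonda (2013). The cost of a round does not depend on $c$.

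For $c=1$ and $e=uv$, equation (1) reads

$$Q'_{v,e}=F_{v,e}^\top K^{-1}F_{v,e},\qquad \eta'_{v,e}=F_{v,e}^\top K^{-1}F_{u,e}R_{u,e}^{-1}g_{u,e},\qquad K=I+F_{u,e}R_{u,e}^{-1}F_{u,e}^\top.\tag{2}$$

The precisions thus follow a kernel recursion, which alternates transport of a covariance along the sheaf with a local nonlinearity. The potentials pass through a linear network whose weights are set by that recursion.

## 3 The Spectrum of Belief Propagation

### 3.1 Separating Edges from Nodes

Define

$$(N\eta)_{v,e}=c\sum_{f\ni v}\eta_{v,f}-\eta_{v,e},\qquad O_{v,e}=Q_{v,e}(I-Q_{v,e})^{-1},\qquad O_e=\bigoplus_{v\in e}O_{v,e}.$$

Let $C=\bigoplus_eC_e$, where each $C_e$ is symmetric and has zero diagonal blocks. We call $(Q,C)$ *admissible* if

$$Q_{v,e}\succeq0,\qquad c\sum_{e\ni v}Q_{v,e}\prec I,\qquad -I\prec C_e\preceq O_e.\tag{3}$$

**Proposition 3.1.** *The precisions converge geometrically to a unique positive semidefinite fixed point $Q$. Choose coordinates on the stalks so that $P_v+c\sum_eQ_{v,e}=I$. Then:*

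*(a) At this fixed point the potentials are updated by $\eta'=Cg$, for a matrix $C$ such that $(Q,C)$ is admissible. The linear part of the update is $B=CN$.*

*(b) Every admissible pair arises from a sheaf model.*

*(c) The number $1$ is not an eigenvalue of $B$, and the fixed point of the potentials gives the estimate $J^{-1}h$.*

Convergence of the precisions is due to Du et al. (2018) for $c=1$. The description of linearized BP through correlation matrices appears in Watanabe & Fukumizu (2011). What we need beyond these is the constraint $C_e\preceq O_e$, which leads to the following separation.

**Proposition 3.2.** *Let $m\ge1$ be an integer such that every node has dimension at most $m$ or degree at most $m+1$, and put*

$$b=\frac{m}{c(m+1)-m}.$$

*Then $B$ has the same nonzero eigenvalues as $ZS$. Here $Z$ and $S$ are symmetric, $Z$ is block diagonal over edges, $S$ is block diagonal over nodes, and*

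$$C=O^{1/2}ZO^{1/2},\qquad S=O^{1/2}NO^{1/2},\qquad -(r-1)I\preceq Z\preceq I,\qquad -bI\preceq S\prec I .$$

In a pairwise model, the diffusion factor $Z$ is a contraction. Any amplification therefore comes from negative eigenvalues of the node factor $S$.

### 3.2 A Sharp Threshold

**Theorem 3.3.** *With $m$ and $b$ as above, every real eigenvalue of $B$ lies in $(-(r-1),1)$, and every nonreal eigenvalue satisfies*

$$|\lambda|^2<(r-1)\,b .$$

*Consequently, if $c\ge rm/(m+1)$, then $c$-split BP with step $\alpha=2/r$ converges geometrically to $J^{-1}h$.*

In particular, undamped $2$-split BP converges on every pairwise model, regardless of the graph, the dimension and the restriction maps. For pairwise models the constants cannot be improved.

**Theorem 3.4.** *Consider pairwise models on simple graphs.*

*(a) For all $c\ge1$ and $m\ge1$, there are models of dimension at most $m$ on $K_{m+1,m+1}$ with eigenvalues arbitrarily close to $\pm i\sqrt b$. Hence undamped $c$-split BP converges on all models of dimension at most $k$ if and only if*

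$$c\ge\frac{2k}{k+1}.$$

*(b) Let $c=1$ and $k\ge2$. The closure of the set of eigenvalues of $B$, over all models of dimension at most $k$, is the disc $\{|\lambda|\le\sqrt k\}$.*

The threshold is $1$ for scalars, $4/3$ for planar positions, and $12/7$ for six-dimensional poses.

By part (b), eigenvalues surround the point $1$, although none lies on the ray $[1,\infty)$. This rules out the usual remedies. Write $T$ for the affine update of the potentials at the limiting precisions.

**Corollary 3.5.** *Let $c=1$. There is a pairwise model of dimension at most two on which BP fails to converge for every damping step $\alpha\in(0,1]$. Moreover, fix any real coefficients with $\sum_i(\alpha_i+\beta_i)=1$ and $\sum_i\beta_i\ne0$. Then the rule*

$$\eta^{t+1}=\sum_{i=0}^s\big(\alpha_i\eta^{t-i}+\beta_iT\eta^{t-i}\big)$$

*has an exponentially growing trajectory on some pairwise model of dimension at most two.*

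### 3.3 Wide Random Sheaves

The divergent models rely on contributions from different paths adding coherently. In a wide random sheaf this coherence disappears, and a covariance recursion controls the iteration.

Fix a pairwise model in the coordinates of Proposition 3.1, with $c=1$. Its *random widening* has priors $P_v\otimes I_w$ and restriction maps $F_{v,e}\otimes U_{v,e}$, where the $U_{v,e}$ are independent Haar orthogonal $w\times w$ matrices. Let $B_w$ be its iteration matrix, and put $p=\min_v\lambda_{\min}(P_v)>0$.

**Proposition 3.6.** *Almost surely, $\limsup_{w\to\infty}\rho(B_w)\le\sqrt{1-p}$. In particular, ordinary BP converges on the random widening with probability tending to one.*

The proofs of all results in this section are in the appendix.

## 4 Discussion

### 4.1 A Six-Node Example

Divergence also occurs from the usual all-zero initialization. Let $a_1,a_2,a_3$ be unit vectors in the plane at angles of $120^\circ$. On $K_{3,3}$, take $x_i\in\mathbb R^2$ and $y_j\in\mathbb R$, with objective

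$$\tfrac12\sum_{i,j}(a_j^\top x_i-y_j)^2+\tfrac1{200}\Big(\sum_i\|x_i\|^2+\sum_jy_j^2\Big)-\sum_jy_j .$$

By symmetry, all messages into scalar nodes have a common precision $q$ and potential $\eta$. Two rounds of (2) give

$$u=0.01+2q,\qquad s=0.01+\frac{u}{2(1+u)},\qquad q''=\frac s{1+s},\qquad \eta''=-\gamma\big(\eta+\tfrac12\big),$$

where $\gamma=2/((1+u)(1+s))$. Starting from $q=0$, induction gives $q\le0.15$, $u\le0.31$ and $s\le0.13$. Hence $4/3\le\gamma\le2$ and $|0.31-0.19\gamma|\le0.07$. It follows that

$$|\eta''+0.31|-0.21\ \ge\ \tfrac43\big(|\eta+0.31|-0.21\big).$$

The bracket is positive at $\eta=0$, so the estimates diverge exponentially. By Theorem 3.3, they converge for every $c\ge4/3$.

Each planar node here imitates a factor on three scalar variables. Instability caused by higher-arity factors is familiar, for example in approximate message passing (Rangan et al., 2019). The example shows that two-dimensional stalks reproduce it in a pairwise model.

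### 4.2 Relationship to Earlier Convergence Results

Taking $m=c=1$ and $r=2$ in Theorem 3.3 recovers the synchronous scalar theorem and convergence on a single cycle.

The separation also gives a degree-free condition for ordinary pairwise BP. Suppose that $F_{v,e}^\top F_{v,e}\preceq P_v$ at every incidence. Then $Q_{v,e}\preceq P_v\preceq I-Q_{v,e}$, so $S\succeq-O\succeq-I$. The proof of Theorem 3.3 applies with $b=1$, and BP converges. The prior needs to dominate each edge separately, however many edges there are.

Johnson et al. (2009) obtain convergence by diagonal loading inside an outer loop. Ruozzi & Tatikonda (2013) use reweighting to control the precisions of scalar positive definite models. Theorem 3.3 controls the means of vector models in a single loop, with a parameter that depends only on dimension and arity.

Our bound on nonreal eigenvalues is a matrix-weighted relative of the bound of Kotani & Sunada (2000) for non-backtracking matrices. Here the stalk dimension can take the place of the degree.

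### 4.3 Limitations

Sharpness is proved for undamped pairwise BP. We do not claim that $rm/(m+1)$ is optimal when $r>2$, or when splitting is combined with additional damping. The geometric rate depends on the model. Splitting preserves the exact means, but it changes the estimated variances, which for $c>1$ are generally inexact even on trees.

## A Proof of Proposition 3.1

**Precisions.** By (1), $Q'$ is a monotone function of $R$. It satisfies $Q'(aR)\preceq aQ'(R)$ for $a\ge1$, and $0\preceq Q'_{v,e}\preceq(\phi_e)_{vv}/c$.

Let $\mathcal T$ be the induced update of $R$. Since $c\ge1$, the blocks of $\mathcal TR-P$ are nonnegative combinations of the blocks of $Q'$. They are uniformly bounded and $P\succ0$, so $\mathcal TR-P\preceq\theta\,\mathcal TR$ for some $\theta<1$ independent of $R$. If $R\preceq a\tilde R$ with $a\ge1$, then

$$\mathcal TR\preceq P+a(\mathcal T\tilde R-P)\preceq\big(1+\theta(a-1)\big)\mathcal T\tilde R .$$

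Applied in both directions to consecutive iterates, this proves geometric convergence. Applied to two fixed points, it proves uniqueness.

**(a)** A change of coordinates on the stalks conjugates the potential update, so the normalization is harmless. It gives $R_{v,e}=I-Q_{v,e}$ and $c\sum_eQ_{v,e}=I-P_v\prec I$. Put

$$R_e=\bigoplus_{v\in e}R_{v,e},\qquad \Omega_e=\phi_e/c+R_e\succ0 .$$

Consider the Gaussian with precision $\Omega_e$ and potential $g_e=(g_{v,e})_{v\in e}$. By (1), its marginal at $v$ has precision $R_{v,e}+Q_{v,e}=I$ and potential $g_{v,e}+\eta'_{v,e}$.

The first fact shows that $\Omega_e^{-1}=I+C_e$, where $C_e$ has zero diagonal blocks and $C_e\succ-I$. The second shows that the mean $(I+C_e)g_e$ equals $g_e+\eta'_e$, so $\eta'=Cg$. Finally, $\phi_e\succeq0$ is equivalent to $I+C_e\preceq R_e^{-1}=I+O_e$.

**(b)** Given an admissible pair, set

$$P_v=I-c\sum_eQ_{v,e}\succ0,\qquad \phi_e=c\big((I+C_e)^{-1}-R_e\big)\succeq0,$$

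where $R_{v,e}=I-Q_{v,e}$. The marginal precisions in (a) are then $I$, so $Q$ is a fixed point. By uniqueness it is the limiting one, and the associated matrix is $C$.

**(c)** Suppose that $\eta'=\eta$, and let $x_v=h_v+c\sum_e\eta_{v,e}$ be the estimate. Then $x_e=g_e+\eta_e=\Omega_e^{-1}g_e$. The $v$-component of $\Omega_ex_e=g_e$ reads

$$(\phi_ex_e)_v=c\,(Q_{v,e}x_v-\eta_{v,e}).$$

Summing over $e\ni v$ gives $\sum_e(\phi_ex_e)_v=h_v-P_vx_v$, that is, $Jx=h$.

If $B\eta=\eta$, apply this with $h=0$. We get $x=0$, then $g=0$, and then $\eta=0$. ∎

## B Proof of Proposition 3.2

We use the averaging argument behind Hoffman's bound (Wocjan & Elphick, 2013). Let $M$ be a symmetric matrix with $d\times d$ blocks and zero diagonal blocks. Let $\Xi$ act on the $j$th block as multiplication by $e^{2\pi ij/d}$. Then $\sum_{l=0}^{d-1}\Xi^lM\Xi^{-l}=0$, so

$$-M=\sum_{l=1}^{d-1}\Xi^lM\Xi^{-l}.\tag{4}$$

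**The edge factor.** Apply (4) to $C_e$. The matrix $\Xi$ commutes with $O_e$, so $-C_e/(|e|-1)$ satisfies both inequalities imposed on $C_e$ in (3). These inequalities define a convex set containing $0$. Therefore

$$(Q,\,tC)\text{ is admissible for all }t\in\big[-\tfrac1{r-1},\,1\big].\tag{5}$$

In particular, $-(r-1)O\preceq C\preceq O$. If $Ox=0$, these bounds give $x^\top(O-C)x=0$, and hence $Cx=0$. We may therefore define $Z$ using the pseudoinverse of $O^{1/2}$, obtaining $C=O^{1/2}ZO^{1/2}$ and $-(r-1)I\preceq Z\preceq I$.

The products $B=O^{1/2}(ZO^{1/2}N)$ and $ZS=(ZO^{1/2}N)O^{1/2}$ have the same nonzero eigenvalues.

**The node factor.** Fix a node $v$ of degree $d\ge1$, and restrict all matrices to its incidences. Put $\tilde Q=cQ$. Let $Y$ be the block column with entries $\tilde Q_{v,e}^{1/2}$, and let $\Pi=YY^\top$. Since $Y^\top Y=\sum_e\tilde Q_{v,e}\prec I$, we have $0\preceq\Pi\prec I$. Also $\operatorname{rank}\Pi\le k_v$. By definition,

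$$S=(I-Q)^{-1/2}(\Pi-Q)(I-Q)^{-1/2},$$

so $S\prec I$.

For the lower bound, consider

$$S_0=(I-\tilde Q)^{-1/2}(\Pi-\tilde Q)(I-\tilde Q)^{-1/2}\prec I .$$

This matrix has zero diagonal blocks, and hence trace zero. It has at most $k_v$ positive eigenvalues, because $\Pi$ has rank at most $k_v$ and $\tilde Q\succeq0$. Each is below $1$, so $S_0\succeq-k_vI$. By (4), we also have $S_0\succeq-(d-1)I$. Thus $S_0\succeq-mI$, which is equivalent to

$$\Pi+mI-(m+1)\tilde Q\succeq0 .$$

Let $\beta=b/m\in(0,1]$. Since $1+b=c(m+1)\beta$,

$$\Pi-Q+b(I-Q)=(1-\beta)\Pi+\beta\big(\Pi+mI-(m+1)\tilde Q\big)\succeq0 .$$

This says that $S\succeq-bI$. ∎

## C Proof of Theorem 3.3

**Real eigenvalues.** Suppose that $B\eta=\lambda\eta$ with $\eta\ne0$, and that $\lambda\ge1$ or $\lambda\le-(r-1)$. By (5), the pair $(Q,C/\lambda)$ is admissible. By Proposition 3.1(b), it comes from a sheaf model. The iteration matrix of that model is $B/\lambda$, which has eigenvalue $1$. This contradicts Proposition 3.1(c).

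**Nonreal eigenvalues.** If a symmetric matrix $M$ has spectrum in $[-b',a']$, then $(a'I-M)(M+b'I)\succeq0$. Consequently,

$$x^*Mx=0\quad\Longrightarrow\quad\|Mx\|^2\le a'b'\|x\|^2.\tag{6}$$

Let $ZSx=\lambda x$ with $x\neq0$ and $\lambda$ nonreal, and put $y=Sx$. Then

$$y^*Zy=\lambda\,x^*Sx .$$

Both quadratic forms are real, so both vanish. Choose $a\in(0,1)$ with $S\preceq aI$. Applying (6) to $Z$ and then to $S$ gives

$$|\lambda|^2\|x\|^2=\|Zy\|^2\le(r-1)\|Sx\|^2\le(r-1)\,ab\,\|x\|^2 .$$

**Convergence.** The condition $c\ge rm/(m+1)$ is equivalent to $(r-1)b\le1$. With $\alpha=2/r$, the map $\lambda\mapsto1-\alpha+\alpha\lambda$ sends $(-(r-1),1)$ onto $(-1,1)$, and sends the open unit disc into itself. The limiting damped iteration therefore has spectral radius below one, and is a strict contraction in some norm.

The coefficients of the actual iteration approach their limits geometrically, by Proposition 3.1. Hence the potentials converge geometrically, and Proposition 3.1(c) identifies the limit. ∎

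## D Proof of Theorem 3.4

**A family of models.** Assign to each incidence a unit vector $u_{v,e}$ and a weight $q_{v,e}\in(0,1)$ such that

$$\sum_{e\ni v}q_{v,e}\,u_{v,e}u_{v,e}^\top=I .$$

Put $o_{v,e}=q_{v,e}/(c-q_{v,e})$, and require $o_{v,e}\,o_{v',e}\le1$ on every edge $e=vv'$. For $\varepsilon,t\in(0,1)$, define

$$Q_{v,e}=(1-\varepsilon)\frac{q_{v,e}}c\,u_{v,e}u_{v,e}^\top,\qquad Z_{vv'}=t\,u_{v,e}u_{v',e}^\top,\qquad C=O^{1/2}ZO^{1/2},$$

with zero diagonal blocks in $Z$. Then $C\preceq O$ and $\|C\|\le t<1$. The pair is admissible, so it comes from a model.

The span of the vectors $u_{v,e}$, each placed at its own incidence, is invariant under $Z$ and $S$. On this span, $Z$ exchanges the two ends of each edge and multiplies by $t$. As $\varepsilon\to0$, the entries of $S$ at $v$ tend to

$$\sqrt{o_{v,e}\,o_{v,f}}\,\big(c\,\langle u_{v,e},u_{v,f}\rangle-\mathbf 1_{e=f}\big).\tag{7}$$

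We use two basic kinds of nodes.

- A *simplex node* has dimension $m$ and degree $m+1$. Its vectors are the vertices of a regular simplex centered at the origin, with weights $m/(m+1)$. It has $o=b$, and the row sums of (7) are $-b$.
- A *scalar node* has dimension one and degree $d\ge2$, with all $u=1$ and weights $1/d$. It has $o=1/(cd-1)$, and the row sums of (7) are $1$.

**(a)** On $K_{m+1,m+1}$, put simplex nodes on one side and scalar nodes on the other. The product condition holds, since $b\le m$ and $1/(c(m+1)-1)\le1/m$.

Vectors whose coefficients are constant on the incidences of each side form an invariant plane. On this plane, $ZS$ tends to

$$t\begin{pmatrix}0&1\\-b&0\end{pmatrix}$$

as $\varepsilon\to0$. Its eigenvalues are $\pm it\sqrt b$, and we let $t\to1$.

For $m=k$, we have $b>1$ exactly when $c<2k/(k+1)$. In that case some model has $\rho(B)>1$. Initializing its precisions at their fixed point, with a suitable potential, gives a divergent trajectory. The converse is Theorem 3.3.

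**(b)** Let $c=1$. Theorem 3.3 places all eigenvalues in the disc, so it remains to prove density.

Fix an integer $D\ge k$. An *amplifier node* has dimension $k$, with $k$ left and $k$ right incidences. Its right vectors $a_1,\dots,a_k$ are unit vectors with pairwise inner products $-1/D$, and have weights $D/(D+1)$. Its left vectors all equal $\bar a=\sum_ia_i/\|\sum_ia_i\|$, and have weights $1/(D+1)$.

The matrix $\sum_ia_ia_i^\top$ has eigenvalue $1-(k-1)/D$ on $\bar a$ and eigenvalue $1+1/D$ on its orthogonal complement. Thus

$$D\sum_ia_ia_i^\top+k\,\bar a\bar a^\top=(D+1)I,$$

as required. We have $o=1/D$ on the left and $o=D$ on the right. On vectors with one coefficient for each side, (7) acts as

$$\begin{pmatrix}(k-1)/D&\sqrt{k\,(1-(k-1)/D)}\\ \sqrt{k\,(1-(k-1)/D)}&-(k-1)\end{pmatrix}\ \xrightarrow[D\to\infty]{}\ \begin{pmatrix}0&\sqrt k\\ \sqrt k&-(k-1)\end{pmatrix}.$$

Build a graph with layers $0,\dots,n+1$. Layer $0$ consists of simplex nodes of dimension $k$. Layers $1,\dots,n$ consist of amplifiers. Layer $n+1$ consists of scalar nodes of degree $D+1$. Join consecutive layers by disjoint unions of complete bipartite graphs, using $k^2(k+1)(D+1)$ edges each time. The products $o_{v,e}\,o_{v',e}$ are $k/D$ or $1$, so the product condition holds.

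Consider vectors with coefficient $x_j^-$ at the left end, and $x_j^+$ at the right end, of every edge between layers $j$ and $j+1$. They form an invariant subspace of dimension $2(n+1)$. Let $\varepsilon\to0$ and then $D\to\infty$. The eigenvalue equations of $ZS/t$ on this subspace become

$$\lambda x_0^+=-kx_0^-,\qquad \lambda x_n^-=x_n^+,$$

$$\lambda x_j^+=\sqrt k\,x_{j-1}^+-(k-1)x_j^-,\qquad \lambda x_{j-1}^-=\sqrt k\,x_j^-\qquad(1\le j\le n).$$

Put $z=k/\lambda^2$, $s_0=-k$ and $s_j=zs_{j-1}-(k-1)$. The choice $x_j^-=(\lambda/\sqrt k)^j$ and $x_j^+=s_jx_j^-/\lambda$ satisfies every equation except possibly $\lambda x_n^-=x_n^+$. That equation says $s_n=k/z$, or equivalently

$$p_n(z):=k+(k-1)(z+\dots+z^n)+kz^{n+1}=0 .$$

The coefficients of $p_n$ are symmetric, so $e^{-i(n+1)\theta/2}p_n(e^{i\theta})$ is real. At $\theta_j=2\pi j/(n+1)$, for $1\le j\le n$, it equals $(-1)^j(k+1)$. It therefore has a zero between each pair of consecutive $\theta_j$.

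As $n$ varies, these roots are dense in the unit circle. The corresponding values $\lambda=\pm\sqrt{k/z}$ are dense in the circle of radius $\sqrt k$. For each fixed $n$, continuity of eigenvalues shows that $t\lambda$ is a limit of eigenvalues of actual models. Since $t\in(0,1)$ is arbitrary, the closure contains the whole disc. ∎

## E Proof of Corollary 3.5

By Theorem 3.4(b), some model of dimension at most two has an eigenvalue with $\operatorname{Re}\lambda>1$. Then $|1-\alpha+\alpha\lambda|>1$ for every $\alpha\in(0,1]$, which proves the first claim.

For the second claim, consider the rational function

$$\Lambda(\zeta)=\frac{\zeta^{s+1}-\sum_i\alpha_i\zeta^{s-i}}{\sum_i\beta_i\zeta^{s-i}} .$$

It is nonconstant, is holomorphic near $1$, and satisfies $\Lambda(1)=1$. By the open mapping theorem, for small $\delta>0$ it maps $\{|\zeta|>1,\ |\zeta-1|<\delta\}$ onto a nonempty open subset of the disc of radius $\sqrt2$.

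By Theorem 3.4(b), this subset contains an eigenvalue $\Lambda(\zeta)$ of some model of dimension at most two. Let $x$ be a corresponding eigenvector, and let $\eta^*$ be the fixed point of $T$. Then $\eta^*+\operatorname{Re}(\zeta^tx)$ and $\eta^*+\operatorname{Im}(\zeta^tx)$ both obey the rule, and at least one of them grows exponentially. ∎

## F Proof of Proposition 3.6

**The covariance recursion.** Write $C_{vu}$ for the off-diagonal block of $C_e$, where $e=uv$. Define the monotone linear map

$$\Phi(K)_{v,e}=C_{vu}\Big(\sum_{f\ni u,\ f\ne e}K_{u,f}\Big)C_{uv}.$$

From $R_e\preceq(I+C_e)^{-1}$ we obtain $(I+C_e)R_e(I+C_e)\preceq I+C_e$. Its $(v,v)$ block gives

$$C_{vu}R_{u,e}C_{uv}\preceq Q_{v,e}.$$

We also have $pI\preceq R_{u,e}\preceq I$, and so $\sum_{f\ne e}Q_{u,f}=R_{u,e}-P_u\preceq(1-p)R_{u,e}$. Setting $K^0_{v,e}=C_{vu}C_{uv}$, we conclude that

$$K^0\preceq Q/p,\qquad \Phi(Q)\preceq(1-p)Q,\qquad \|\Phi^{j-1}(K^0)\|\le(1-p)^{j-1}/p.\tag{8}$$

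**The infinite-width limit.** By (2), widening replaces $Q$ by $Q\otimes I_w$. It replaces $C_{vu}$ by $C_{vu}\otimes V_e$, where $V_e=U_{v,e}^\top U_{u,e}$, with $V_e^\top$ in the reverse direction. The $V_e$ are independent and Haar distributed.

We use the theorem of Collins & Male (2014). It states that the norm of any fixed polynomial with matrix coefficients in independent Haar orthogonal matrices and their transposes converges almost surely. The limit is the norm of the same polynomial in the regular representation of free generators.

Thus $\|B_w^\ell\|\to\|B_\infty^\ell\|$ for every $\ell$. Here $B_\infty=CN$ acts on the cover of the graph defined by the free group on its edges. This cover is a forest, because a non-backtracking walk spells a nontrivial reduced word.

We bound $B_\infty^\ell$ by the path decomposition of Haagerup (1979). Root each tree, and write $C=C_\uparrow+C_\downarrow$ according to whether an edge is crossed toward or away from the root. Then $C_\downarrow=C_\uparrow^\top$. A non-backtracking path cannot go up after going down, so $C_\uparrow NC_\downarrow=0$. Hence

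$$B_\infty^\ell=\sum_{j=0}^\ell(C_\downarrow N)^{\ell-j}(C_\uparrow N)^j .$$

For $j\ge1$, put $T_j=(C_\uparrow N)^{j-1}C_\uparrow$. Then $(C_\uparrow N)^j=T_jN$ and $(C_\downarrow N)^j=T_j^\top N$.

Each node has at most one upward path of length $j$, so distinct block rows of $T_j$ have disjoint supports. Thus $T_jT_j^\top$ is block diagonal. Each of its blocks sums the products $C_\gamma C_\gamma^\top$, where $C_\gamma$ is the product of the edge matrices along an upward path $\gamma$ ending at that incidence. The corresponding block of $\Phi^{j-1}(K^0)$ sums the same products over all non-backtracking paths, and so dominates it.

By (8), $\|T_j\|^2\le(1-p)^{j-1}/p$. Since $\|N\|$ is at most the maximum degree, we obtain

$$\limsup_{\ell\to\infty}\|B_\infty^\ell\|^{1/\ell}\le\sqrt{1-p}.$$

Finally, $\rho(B_w)\le\|B_w^\ell\|^{1/\ell}$ for every $\ell$. Letting $w\to\infty$ and then $\ell\to\infty$ proves the bound. Convergence of BP when $\rho(B_w)<1$ follows as in Appendix C. ∎
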